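# Identifying the Latent Variables of Online Time Series without Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies time series in which a latent Markov process changes the mapping from one observation to the next. Existing nonparametric identification from four observations combines injectivity with the requirement that certain eigenvalues separate every pair of latent states. That requirement fails for all hidden Markov models and for additive autoregressions with Gaussian noise. We prove that, without it, the identified part of the latent state is closed under the latent dynamics. For generic dynamics one separated pair of states therefore suffices, and none is needed when slow latent modes determine the state. The conclusion is also stronger: a single relabeling, independent of the observations, matches both transition kernels. The general result uses a predictive-risk inequality, which is necessary for identification and automatic for finite spaces and two additive-noise classes. In the class with isotropic Gaussian noise, only linear models can fail to be identified. Finally, we show that three observations do not suffice.

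## 1 Introduction

An online forecaster works on a stream whose dynamics keep changing. A natural explanation is a latent process $z_t$ that modulates the transition $x_{t-1}\to x_t$. Before such a variable can be interpreted, one must know whether the law of the observations determines it.

Building on Hu and Shum (2012), Li et al. (2025, Theorem 2) state that four adjacent observations identify the block $(z_t,x_t)$. Besides regularity and injectivity, they assume that the *cross-ratios*

$$
k(z)=\frac{p(x_t\mid x_{t-1},z)\,p(\bar x_t\mid \bar x_{t-1},z)}{p(\bar x_t\mid x_{t-1},z)\,p(x_t\mid \bar x_{t-1},z)}\tag{1}
$$

are bounded and, for every $x_t$, separate every pair of latent states. We keep their name, **A3**, for this assumption. The cross-ratios are the eigenvalues in their proof, and later work retains the assumption (Feng et al., 2026).

Three questions remain.

First, A3 excludes basic models. Every cross-ratio equals one in a hidden Markov model. Every cross-ratio is constant in $z$ when $x_t=G(a(x_{t-1})+z_t+\epsilon_t)$ with $G$ invertible and $\epsilon_t$ Gaussian, although the simulations of Li et al. use a mixing function of this form. Second, block-wise identification allows a different latent labeling at each value of $x_t$, so it does not by itself give the latent dynamics. Third, Li et al. give no lower bound showing that four observations are needed.

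We address these questions using a feature of the model that the spectral argument leaves unused: the latent process evolves autonomously. Our contributions are as follows.

- We isolate a predictive-risk inequality that is necessary for identification (Theorem 1). Under it, and without A3, the true and learned models share a Markov factor containing all cross-ratios and all slow modes (Theorem 2).
- We replace A3 by a strictly weaker condition, under which the risk inequality is equivalent to identification of the whole latent process (Theorem 3).
- For two nonparametric additive-noise classes, we need neither a substitute for A3 nor a risk assumption (Theorem 4).
- We prove that four observations are optimal, even under A3, and that our slowness threshold is sharp (Theorem 5).

## 2 Problem Setup

We write the generation process of Li et al. in terms of densities. Starting from an initial density of $(x_{t-2},z_{t-2})$,

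$$
\underbrace{z_s\sim q(\cdot\mid z_{s-1})}_{\text{latent transition}},\qquad \underbrace{x_s\sim e(\cdot\mid x_{s-1},z_s)}_{\text{mixing procedure}},\qquad s\ge t-1.\tag{2}
$$

The spaces $\mathcal X$ and $\mathcal Z$ are Polish, with $\sigma$-finite reference measures of full support. Examples are $\mathbb R^n$, tori and finite sets. Stationarity is not assumed unless stated.

A *learned model* is a second model of the form (2), marked by hats, on a possibly different latent space $\hat{\mathcal Z}$. The models are *matched* if they give $(x_{t-2},x_{t-1},x_t,x_{t+1})$ the same law. Identities between functions of a latent variable hold almost everywhere.

**Definition 1 (Block-wise Identifiability).** There is a bimeasurable bijection $H(x,z)=(x,H_x(z))$ between sets of full measure such that $(H(x_t,z_t),x_{t+1})$ and $(x_t,\hat z_t,x_{t+1})$ have the same law.

**Definition 2 (Process Identifiability).** There is a measurable map $h:\hat{\mathcal Z}\to\mathcal Z$, bijective between sets of full measure, such that:

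- (P1) $\hat e(\cdot\mid x,\hat z)=e(\cdot\mid x,h(\hat z))$ for all $x$;
- (P2) $h$ pushes $\hat q(\cdot\mid\hat z)$ forward to $q(\cdot\mid h(\hat z))$;
- (P3) $(x_{t-2},x_{t-1},h(\hat z_t))$ and $(x_{t-2},x_{t-1},z_t)$ have the same law.

Definition 2 implies Definition 1, with $H_x=h^{-1}$ for every $x$.

For a fixed value of an observed variable $v$, let $L_{u\mid v,z}$ denote the operator $\nu\mapsto\int p(u\mid v,z)\nu(z)\,dz$ on $L^1(\mathcal Z)$. We use the following properties of a model.

- **A1 (Regular Densities).** The joint, marginal and conditional densities that (2) induces at times $t-2,\dots,t+1$ are positive, bounded and continuous.
- **A2 (Injectivity).** For every value of the conditioning observation, the following are injective:
  - (a) the forward operator $L_{x_{t+1}\mid x_t,z_t}$;
  - (b) the backward operator $L_{x_{t-2}\mid x_{t-1},z_t}$;
  - (c) the mixing operator $L_{x_t\mid x_{t-1},z_t}$.

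Throughout Section 3, the two models are matched and both satisfy A1.

## 3 Theoretical Framework

We first compare the forecasting value of the two latent variables. We then determine what the models share, and when this is the whole latent state. Finally, we treat additive noise.

### 3.1 Predictive-Risk Analysis

For a bounded target $\phi(x_t,x_{t+1})$, let $\mathcal R_o(\phi)$, $\mathcal R_z(\phi)$ and $\mathcal R_{\hat z}(\phi)$ be the Bayes mean squared errors given $x_t$, given $(x_t,z_t)$, and given $(x_t,\hat z_t)$. The last is computed in the learned model. Consider the condition that, for some $C<\infty$,

$$
\mathcal R_o(\phi)-\mathcal R_{\hat z}(\phi)\le C\,[\mathcal R_o(\phi)-\mathcal R_z(\phi)]\quad\text{for all bounded }\phi.\tag{R}
$$

**Theorem 1 (Risk Comparison).** *Condition (R) holds in each of the following cases, with $C=1$ in the first three.*

- *(a) Block-wise identifiability holds.*
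- *(b) The models can be realized with the same observations so that $\hat z_t$ and $x_{t+1}$ are independent given $(x_t,z_t)$.*
- *(c) The learned model satisfies A2(b), and for each $x$ there is a Markov kernel $s_x$ that sends $\hat p(\hat z_t\mid x_{t-2}=w,x_{t-1}=x)$ to $p(z_t\mid x_{t-2}=w,x_{t-1}=x)$ for all $w$.*
- *(d) The learned model satisfies A2(b), and $\mathcal X$ is finite.*

**Discussion.** The proof is in Appendix C.1. With $C=1$, condition (R) is the ordering $\mathcal R_{\hat z}\ge\mathcal R_z$ of Li et al. (2025, Theorem 1), applied to every target with a history of length one. Their proof of that ordering implicitly uses the independence in (b). By (a), imposing (R) excludes no pair of models for which their identification conclusion is true.

### 3.2 Identification of the Latent Process

Write $Qf(z)=\mathbb E[f(z_{s+1})\mid z_s=z]$.

**Definition 3 (Markov Factor).** A measurable map $\kappa:\mathcal Z\to[0,1]$ is a Markov factor if $Q$ sends bounded functions of $\kappa$ to functions of $\kappa$. For finite chains this is a lumping (Kemeny and Snell, 1960).

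Suppose the learned model is stationary. Let $\hat P$ be the transition operator of $(x_s,\hat z_s)$ on $L^2$ of its stationary law, and let $\hat\Pi$ be conditional expectation given $\hat z_s$. The *observation memory* $\hat\rho$ is the spectral radius of $(I-\hat\Pi)\hat P$. It is zero for a hidden Markov model. In the scalar Gaussian models of Section 4, it is the autoregressive coefficient of $x_s$.

**Definition 4 (Seeds).** The following functions of the true latent state are seeds.

1. The *cross-ratios* (1).
2. The *tie ratios* $e(y\mid x,z)/e(\bar y\mid x,z)$. Here $x$ is arbitrary, and $y,\bar y$ are *tied*, meaning that $e(\cdot\mid y,\cdot)=e(\cdot\mid\bar y,\cdot)$.
3. If both models are stationary, the *slow modes*. These are the square-integrable, possibly complex, solutions of $Qf=\lambda f$ with $|\lambda|>\hat\rho$.

**Theorem 2 (Shared Markov Factor under 4 Adjacent Observations).** *Assume A2(a) for the true model, A2(b) for the learned model, and (R). Then there are measurable maps $\kappa:\mathcal Z\to[0,1]$ and $\hat\kappa:\hat{\mathcal Z}\to[0,1]$ such that:*

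- *(i) $(x_{t-2:t+1},\kappa(z_t))$ and $(x_{t-2:t+1},\hat\kappa(\hat z_t))$ have the same law;*
- *(ii) every cross-ratio and every tie ratio is a function of $\kappa$.*

*If the true model also satisfies A2(c), then:*

- *(iii) $\kappa$ and $\hat\kappa$ are Markov factors, and $\big(x_{t-2},x_{t-1},(x_s,\kappa(z_s))_{s\ge t}\big)$ has the same law as its learned counterpart;*
- *(iv) every slow mode is a function of $\kappa$.*

**Theorem 3 (Process Identification under 4 Adjacent Observations).** *Let both models satisfy A2, and assume:*

- **A3′ (Observability from Seeds).** *Every Markov factor that determines all seeds is injective outside a null set.*

*Then (R), block-wise identifiability and process identifiability are equivalent.*

*Under A3, assumption A2(c) is needed only for (P2). Without it, (R) still gives (P1), (P3), and block-wise identifiability with $H_x=h^{-1}$.*

**Proposition 1 (Sufficient Conditions).** *Each of the following implies A3′.*

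- *(a) The cross-ratios separate latent states, as under A3. They need not be bounded.*
- *(b) The true model is a hidden Markov model whose states have distinct mixing densities.*
- *(c) Countably many slow modes separate latent states.*
- *(d) One seed is nonconstant, and every Markov factor is constant or injective outside a null set.*
- *(e) $\mathcal Z=[0,1]^n$, one cross-ratio $k$ separates one pair of states, and $q$ lies in a certain dense $G_\delta$ subset of the positive continuous transition densities. The topology is uniform convergence, and the subset depends only on $k$.*

**Implication and Proof Sketch.** A3 asks the eigenvalues to distinguish all pairs of states. By (e), one pair is generically enough. By (b) and (c), identification is possible even when they distinguish no pair. For finite spaces (R) is automatic, so under A1 and A2 it suffices to have one nonconstant cross-ratio and a transition matrix with no nontrivial lumping. Theorem 2(iii) also matters for forecasting: even without A3′, matching four observations matches the Bayes forecasts for all longer windows and horizons.

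The proofs are in Appendices C.2–C.4. Condition (R) yields continuous linear maps $T_y$, one for each value $y$ of $x_t$, that translate functions of $z_t$ into functions of $\hat z_t$. The key step shows that the bounded functions whose translation does not depend on $y$ form an algebra, on which translation is multiplicative. Because neither latent transition depends on $y$, this algebra is closed under $Q$. It therefore defines a Markov factor, and we check that this factor determines the seeds.

**Connection with Previous Results.** The cross-ratio cancellation is due to Hu and Shum (2012). For discrete states, Higgins and Jochmans (2025) already obtain a common relabeling without Hu and Shum's monotonicity condition. Both papers allow feedback from the observations to the latent state. Our closure argument and the two new kinds of seeds rely on the absence of such feedback in (2).

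The proof of Li et al. infers that an operator $LDL^{-1}$ is bounded from boundedness of its eigenvalues. This inference is not valid for general non-normal operators, and $L^{-1}$ is typically unbounded. We do not use it. Condition (R) supplies the continuity instead.

**Discussion on Assumptions.** A1 is the assumption of Li et al. with positivity added; their proof uses positivity locally. A2(a) is theirs. They impose backward injectivity on observed operators, whereas A2(b) imposes it on the latent operator that must be cancelled. We do not claim that these forms are equivalent in infinite dimensions. The operator in A2(c) is the outer factor of the one in A2(a), so (a) implies (c) when $\mathcal Z$ is finite.

Li et al. also describe their relabeling as differentiable. A1 cannot ensure this, since a nondifferentiable volume-preserving homeomorphism preserves it. We therefore assert only measurability.

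### 3.3 Identification under Additive Noise

Let $\mathcal X=\mathbb R^n$, and suppose both models have the form $x_s=g(x_{s-1},z_s)+\epsilon_s$. Here $g$ is unknown, continuous and injective in $z$. The noise law is unknown and may depend on $x_{s-1}$, but not on $z_s$.

**Theorem 4 (Identification without A3, A3′ or a Risk Assumption).** *Let both models satisfy A2.*

*(i) (Arbitrary noise.) Suppose that in both models, for each $x$, there is $\beta>2$ with $\mathbb E[\exp(|g(x,z_t)|^\beta)\mid x_{t-1}=x]<\infty$. Then process identifiability holds.*

*(ii) (Gaussian noise.) Suppose the noise laws are $N(0,\sigma^2I)$ and $N(0,\hat\sigma^2I)$, and all the maps $g(x,\cdot)$ and $\hat g(x,\cdot)$ are homeomorphisms onto $\mathbb R^n$. Put $\alpha=\sigma^2/\hat\sigma^2$. Then process identifiability holds, unless $\alpha\ne1$ and, after homeomorphic relabelings of the latent spaces,*

$$
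\begin{aligned}
x_s&=\alpha Mx_{s-1}+z_s+\epsilon_s,& z_s&=Mz_{s-1}+\eta_s,\\
x_s&=Mx_{s-1}+\hat z_s+\hat\epsilon_s,& \hat z_s&=\alpha M\hat z_{s-1}+\hat\eta_s,
\end{aligned}\tag{3}
$$

*for a matrix $M$ and i.i.d. innovation sequences $(\eta_s)$ and $(\hat\eta_s)$.*

**Proof Sketch and Connection with Existing Results.** The proof is in Appendix C.5. In both cases we construct the kernel of Theorem 1(c).

Part (i) covers every compact latent space. It adapts the Hadamard-factorization argument that Gassiat et al. (2020) use for translation hidden Markov models. We combine it with the cross-relation idea from blind channel identification (Xu et al., 1995).

In part (ii), unequal noise levels force the shared factor to be trivial. This leads to a Cauchy functional equation and then to (3). Thus every model in this class that is not linear up to relabeling is identified, including those that violate A3.

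## 4 Synthetic Examples

**Theorem 5 (Sharpness).**

*(a) In every dimension $n$, there are two stationary models that satisfy A1, A2, A3 and (R) with $C=1$, agree on the law of three consecutive observations, and are not block-wise identifiable.*

*(b) There are two stationary models that satisfy A1, A2 and (R) with $C=1$, agree on the law of the entire observed process, and are not block-wise identifiable. In this pair, $Q$ has an injective eigenfunction with eigenvalue exactly $\hat\rho$.*

**Data Generation.** For (a), work on the torus $\mathbb R^n/\mathbb Z^n$ and set

$$
z_s=z_{s-1}+\eta_s,\qquad x_s=x_{s-1}+z_s+\epsilon_s.
$$

The noises are wrapped isotropic Gaussians. Their variances $(v_\eta,v_\epsilon)$ are $(1,2)$ in the true model and $(3,1)$ in the learned model.

For (b), work on $\mathbb R$ with centered Gaussian noises and set

$$
z_s=bz_{s-1}+\eta_s,\qquad x_s=ax_{s-1}+z_s+\epsilon_s.
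$$

The parameters $(a,b,v_\eta,v_\epsilon)$ are $(\frac14,\frac12,1,1)$ in the true model and $(\frac12,\frac14,\frac18,2)$ in the learned model.

**Results and Discussion.** The verification is in Appendix C.6. Part (a) shows that the window in Theorem 3 is optimal.

Part (b) is an instance of the classical confusion between lagged dependence and serially correlated disturbances (Griliches, 1967). It shows that A3′ cannot be deleted, that $|\lambda|>\hat\rho$ cannot be weakened to $|\lambda|\ge\hat\rho$, and that the exception (3) occurs. After rescaling, it also excludes $\beta=2$ in Theorem 4(i). The same true model satisfies A3′ against every stationary learned model with $\hat\rho<\frac12$, although all its cross-ratios are constant.

## 5 Conclusion

Under injectivity and a necessary risk inequality, four observations determine a Markov factor of the latent process. This reduces the distinct-eigenvalue assumption to a much weaker observability condition and identifies both transition kernels. Three observations are insufficient.

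**Limitation:** Outside the finite and additive classes, (R) is a hypothesis on the pair of models, which we do not derive from matching. Our results concern population laws. They give neither finite-sample rates nor recovery of the realized $z_t$ from noisy data.

## A Related Works

**Spectral identification.** The operator method for continuous latent variables goes back to Hu and Schennach (2008). Hu and Shum (2012) extend it to observations with Markov dependence. Fu et al. (2026) use it for three conditionally independent observations. Y. Li et al. (2026) study perturbations of conditional independence, assuming bounded inverses and separated spectra.

**Structured models.** Balsells-Rodas et al. (2026) identify switching autoregressions with finitely many regimes through finite-mixture theory. Gassiat et al. (2020) allow continuous states and unknown additive noise without injectivity assumptions, but have no edge $x_{t-1}\to x_t$. Theorem 4 treats continuous states together with this edge.

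## B Notations

| Symbol | Meaning |
|---|---|
| $W,X,Y,Y',Z$ | $x_{t-2},\ x_{t-1},\ x_t,\ x_{t+1},\ z_t$ |
| $\mu,\ \mu'$ | laws of $z_t$ and $z_{t+1}$ |
| $e_{x,y}(z)$ | $e(y\mid x,z)$ |
| $K_x\phi(z)$ | $\int e_{x,y}(z)\phi(y)\,dy$ |
| $A_y$ | $QK_y$ |
| $A\phi(y,z)$ | $A_y[\phi(y,\cdot)](z)=\mathbb E[\phi(Y,Y')\mid Y=y,Z=z]$ |
| $B_xf(w)$ | $\int p_{W,X,Z}(w,x,z)f(z)\,dz$ |
| $L^0$ | measurable functions on $\hat{\mathcal Z}$, with convergence in probability |

By positivity, all the laws on $\hat{\mathcal Z}$ induced by the learned model are equivalent. They therefore define the same space $L^0$.

## C Proof

By continuity, the matched densities agree at every point. Hence, for all $x,y$ and bounded $\phi$,

$$
B_xK_x\phi=\hat B_x\hat K_x\phi,\qquad B_x(e_{x,y}A_y\phi)=\hat B_x(\hat e_{x,y}\hat A_y\phi).\tag{4}
$$

A2(b) for the learned model says that $\hat B_x$ is injective on functions that are integrable given $X=x$. The law of total variance gives

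$$
\|A\phi\|_{L^2(Y,Z)}^2=\|\mathbb E[\phi\mid Y]\|_{L^2}^2+\mathcal R_o(\phi)-\mathcal R_z(\phi),\tag{5}
$$

and likewise for the learned model.

### C.1 Proof of Theorem 1

**(a)** Conditioning on $(Y,Z)$ is equivalent to conditioning on $H(Y,Z)$, so $\mathcal R_{\hat z}=\mathcal R_z$.

**(b)** Here $\hat A\phi(Y,\hat Z)=\mathbb E[A\phi(Y,Z)\mid Y,\hat Z]$. Apply Jensen's inequality and (5).

**(c)** The hypothesis says that $B_xf=\hat B_xs_xf$ for bounded $f$. By (4) and injectivity of $\hat B_x$,

$$
s_x(e_{x,y}A_y\phi)=\hat e_{x,y}\hat A_y\phi,\qquad s_xe_{x,y}=\hat e_{x,y}.
$$

Cauchy–Schwarz gives $\hat e_{x,y}(\hat A_y\phi)^2\le s_x\big(e_{x,y}(A_y\phi)^2\big)$. Use this with the function $\phi(y,\cdot)$, apply $\hat B_x$, and integrate over $w,x,y$. The result is $\|\hat A\phi\|\le\|A\phi\|$, and (5) applies.

**(d)** By (4) and injectivity, $A\phi=0$ implies $\hat A\phi=0$. The targets form a finite-dimensional space, so $\|\hat A\phi\|^2\le C\|A\phi\|^2$ for some $C$. Apply this to $\phi-\mathbb E[\phi\mid Y]$. ∎

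### C.2 Transfer Operators

**Lemma A1.** *Assume A2(a), and let $\phi$ range over bounded functions. The functions $A_y\phi$ are dense in $L^2(\nu)$ for every finite $\nu\ll dz$. The functions $A\phi$ are dense in $L^2(\nu)$ for every finite $\nu\ll dy\,dz$. Under A2(c), the first statement also holds for $K_y\phi$.*

*Proof.* If $f$ is orthogonal to every $A_y\phi$, the integrable function $f\,d\nu/dz$ lies in the kernel of the forward operator. Thus $f=0$. The same argument applies to $K_y$. For $A$, use Fubini's theorem and apply it at almost every $y$. ∎

**Lemma A2.** *Assume A2(a) for the true model, A2(b) for the learned model, and (R). Then there are continuous linear maps $S_x,T_y:L^2(\mu)\to L^0$, for all $x,y$, such that*

$$
B_xf=\hat B_xS_xf,\tag{6}
$$

$$
S_x(e_{x,y}f)=\hat e_{x,y}T_yf,\tag{7}
$$

$$
S_xK_x=\hat K_x,\qquad T_yA_y=\hat A_y.\tag{8}
$$

*In particular, $S_x1=T_y1=1$. If the true model satisfies A2(c), then also*

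$$
T_yQf=\hat QS_yf\qquad\text{for }f\in L^2(\mu+\mu').\tag{9}
$$

*Proof.* We may take $C\ge1$. By (R) and (5), $\|\hat A\phi\|^2\le C\|A\phi\|^2$. As in the factorization lemma of Douglas (1966), the map $A\phi\mapsto\hat A\phi$ extends by Lemma A1 to a bounded operator $T:L^2(Y,Z)\to L^2(Y,\hat Z)$.

Fix $x$. For $F=A\phi$, equation (4) gives

$$
B_x\int e_{x,y}F(y,\cdot)\,dy=\hat B_x\int\hat e_{x,y}\,TF(y,\cdot)\,dy.\tag{10}
$$

By A1, $p_{X,Y,Z}\le c\,p_{Y,Z}$ for a constant $c$, in both models. Both sides of (10) are therefore continuous from $L^2(Y,Z)$ to $L^1(dw)$. Hence (10) holds for every $F$.

Regard $f\in L^2(\mu)$ as a function of $(y,z)$, and define

$$
S_xf=\int\hat e_{x,y}\,Tf(y,\cdot)\,dy.\tag{11}
$$

Jensen's inequality gives

$$
\int\hat p_{X,\hat Z}(x,\hat z)\,|S_xf|^2\,d\hat z\le c\|Tf\|^2\le cC\|f\|^2.
$$

Thus $S_x$ is bounded into $L^2(\hat z_t\mid x_{t-1}=x)$, and (10) gives (6). Comparing (6) with (4), injectivity of $\hat B_x$ yields

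$$
S_xK_x=\hat K_x,\qquad S_x(e_{x,y}A_y\phi)=\hat e_{x,y}\hat A_y\phi.
$$

For different $x$, the continuous maps $f\mapsto S_x(e_{x,y}f)/\hat e_{x,y}$ thus agree on the dense range of $A_y$. Call their common value $T_y$. This proves (7) and (8).

By (8), identity (9) holds for $f=K_y\phi$. Under A2(c), these functions are dense in $L^2(\mu+\mu')$. The left side of (9) is continuous because $Q:L^2(\mu')\to L^2(\mu)$ is a contraction. The right side is continuous because $\hat Q$ is a contraction from $L^2(\hat z_t\mid x_{t-1}=y)$ to $L^2(\hat z_{t-1}\mid x_{t-1}=y)$. This proves (9). ∎

We will also need that, for each $f\in L^2(\mu)$,

$$
Tf(y,\cdot)=T_yf\quad\text{for almost every }y.\tag{12}
$$

To see this, choose $A\phi_j\to f$ in $L^2$ of the measure $\mathrm{Law}(Y,Z)+\mathrm{Law}(Y)\otimes\mu$. Along a subsequence, for almost every $y$, we have $A\phi_j(y,\cdot)\to f$ in $L^2(\mu)$ and $\hat A\phi_j(y,\cdot)\to Tf(y,\cdot)$ almost everywhere. Now pass to the limit in (8).

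### C.3 Proof of Theorem 2

**Step 1: The shared algebra.** Call a bounded function $f$ *shared* if there is $f^\sharp\in L^0$ such that

$$
U(fg)=f^\sharp\,Ug\qquad\text{for all }g\in L^2(\mu),\tag{13}
$$

for every map $U$ among the $S_x$ and $T_y$.

It suffices to check (13) for one such map. Indeed, by (7) it passes from any $S_x$ to every $T_y$. It passes from any $T_y$ to every $S_x$ by (7) and the density of $e_{x,y}L^2(\mu)$.

Taking $g=1$ gives $f^\sharp=Uf$. The shared functions form an algebra containing the constants, and $\sharp$ is a unital homomorphism. By continuity of $U$, the algebra is closed under bounded almost-everywhere limits. The monotone class theorem shows that it consists of all bounded functions measurable for some $\sigma$-field. Since $L^1(\mu)$ is separable, this $\sigma$-field is generated modulo null sets by one function $\kappa:\mathcal Z\to[0,1]$.

Put $\hat\kappa=\kappa^\sharp$. Integrating (6) over $w$ shows that $2\hat\kappa-1$ and $2\kappa-1$ have the same moments given $X=x$. Hence $0\le\hat\kappa\le1$. The identity $(\theta\circ\kappa)^\sharp=\theta\circ\hat\kappa$ holds for polynomials $\theta$, and so for all bounded Borel $\theta$ by the monotone class theorem.

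For shared $f$, equations (6)–(8) give

$$
B_x(e_{x,y}fA_y\phi)=\hat B_x(\hat e_{x,y}f^\sharp\hat A_y\phi).
$$

This proves (i).

**Step 2: Cross-ratios and ties.** Suppose that $u,v$ are positive and bounded, that $\hat u,\hat v$ are positive, and that for some $y$,

$$
\hat v\,T_y(uf)=\hat u\,T_y(vf)\qquad\text{for all }f\in L^2(\mu).\tag{14}
$$

Then $(\hat u+\hat v)T_y(uf)=\hat u\,T_y((u+v)f)$. The functions $(u+v)f$ are dense. Hence $u/(u+v)$ is shared, with image $\hat u/(\hat u+\hat v)$, and $u/v$ is a function of $\kappa$.

Expanding $S_x(e_{x,y}e_{x,\bar y}f)$ in two ways by (7) gives

$$
\hat e_{x,y}T_y(e_{x,\bar y}f)=\hat e_{x,\bar y}T_{\bar y}(e_{x,y}f).\tag{15}
$$

Apply (15) at $x$ to $e_{\bar x,y}f$, and at $\bar x$ to $e_{x,y}f$. Both right sides contain $T_{\bar y}(e_{x,y}e_{\bar x,y}f)$. Eliminating it gives (14) with

$$
u=e_{x,y}e_{\bar x,\bar y},\qquad v=e_{x,\bar y}e_{\bar x,y},
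$$

and with the corresponding learned products as $\hat u,\hat v$. Thus, for every cross-ratio, $k/(1+k)$ is shared and

$$
\big(k/(1+k)\big)^\sharp=\hat k/(1+\hat k).\tag{16}
$$

Now let $y,\bar y$ be tied. The true cross-ratios with previous observations $y,\bar y$ equal one. By (16) and continuity, so do the learned ones. Thus $\hat e_{y,y'}/\hat e_{\bar y,y'}$ does not depend on $y'$, and normalization forces it to equal one.

It follows that $A_y=A_{\bar y}$ and $\hat A_y=\hat A_{\bar y}$. By (8) and density, $T_y=T_{\bar y}$. Equation (15) is now (14) with $u=e_{x,y}$ and $v=e_{x,\bar y}$. This proves (ii).

**Step 3: A criterion for sharing.** From now on, assume A2(c). Suppose that $f\in L^2(\mu)$ is real and that $T_yf=r$ for almost every $y$, with one function $r\in L^0$. We claim that $f$ is a function of $\kappa$, and that $f^\sharp=r$ if $f$ is bounded.

Fix $x$. By (7), the identity

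$$
S_x(fg)=r\,S_xg\tag{17}
$$

holds for $g=e_{x,y}$, for almost every $y$. These functions span a dense subspace of $L^2((1+f^2)\mu)$. Indeed, if $g_*$ is orthogonal to all of them, then $g_*(1+f^2)p_Z$ is integrable and lies in the kernel of the mixing operator. By continuity, (17) holds on this whole weighted space. For bounded $f$, the claim follows.

For general $f$, take $g\in L^2(\mu)$ and put $g_0=g/(1+f^2)$. Both $g_0$ and $fg_0$ lie in the weighted space. Therefore

$$
S_x(fg_0)=r\,S_xg_0,\qquad S_xg=(1+r^2)S_xg_0.
$$

So $1/(1+f^2)$ and $f/(1+f^2)$ are shared, and their quotient $f$ is a function of $\kappa$.

**Step 4: Closure under the dynamics.** If $f$ is shared, (9) gives $T_yQf=\hat Qf^\sharp$. The right side does not depend on $y$. By Step 3, $Qf$ is shared and

$$
(Qf)^\sharp=\hat Qf^\sharp.\tag{18}
$$

Thus $\kappa$ and $\hat\kappa$ are Markov factors.

Fix observations $y_{t-1},\dots,y_m$ and shared functions $f_t,\dots,f_m$. Define

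$$
g_{m+1}=1,\qquad g_j=e_{y_{j-1},y_j}\,f_j\,Qg_{j+1}.
$$

Define $\hat g_j$ in the same way from $\hat e$, $f_j^\sharp$ and $\hat Q$. Backward induction using (7), (13) and (9) gives $S_{y_{j-1}}g_j=\hat g_j$. By (6), $B_{y_{t-1}}g_t=\hat B_{y_{t-1}}\hat g_t$. This is equality of the finite-dimensional laws in (iii).

**Step 5: Slow modes.** Let both models be stationary, and let $Qf=\lambda f$ with $|\lambda|>\hat\rho$. Put $F=Tf$. Equations (9), (11) and (12) give $\hat PF=\lambda F$.

The operator $\hat P$ preserves functions of $\hat z$, so $N=(I-\hat\Pi)\hat P$ satisfies $N\hat\Pi=0$. Hence

$$
N(I-\hat\Pi)F=NF=\lambda(I-\hat\Pi)F.
$$

Since $|\lambda|$ exceeds the spectral radius of $N$, we have $F=\hat\Pi F$. By (12), $T_yf$ is the same function for almost every $y$. Applying Step 3 to the real and imaginary parts of $f$ proves (iv). ∎

### C.4 Proofs of Theorem 3 and Proposition 1

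*Proof of Theorem 3.* Process identifiability implies block-wise identifiability, which implies (R) by Theorem 1(a).

Conversely, assume (R). By Theorem 2 and A3′, $\kappa$ is injective on a Borel set of full measure. By the Lusin–Souslin theorem, the image of that set is Borel and the inverse map is measurable. Since $\hat\kappa(\hat Z)$ has the law of $\kappa(Z)$, the map $h=\kappa^{-1}\circ\hat\kappa$ is defined almost everywhere. Every bounded $f$ is shared, with $f^\sharp=f\circ h$.

Now (7) gives (P1), (18) gives (P2), and (6) gives (P3). A common null set is obtained from continuity in $(x,y)$ for (P1), and from a countable determining class for (P2).

By (8), $\hat A_y\phi=(A_y\phi)\circ h$. Lemma A1 for the learned model shows that these functions are dense in $L^2(\hat Z)$. In particular, a Borel injection $\hat{\mathcal Z}\to[0,1]$ is almost everywhere a function of $h$. Thus $h$ is injective outside a null set. Its image has full measure by (P3).

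Under A3, Theorem 2(ii) and the first paragraph of the next proof already make $\kappa$ injective. Only the use of (18) then requires A2(c), and block-wise identifiability follows from Theorem 2(i). ∎

*Proof of Proposition 1.* A separating family of continuous functions has a countable separating subfamily, because $\{(z,\tilde z):z\ne\tilde z\}$ is Lindelöf. Any $\kappa$ that determines a countable separating family is injective outside a null set. This proves (a) and (c).

In (b), all pairs of observations are tied. Two states with the same tie ratios have proportional, hence equal, mixing densities. So the tie ratios separate states. Part (d) is immediate.

For (e), let $\mathcal U_m$ be the set of $q$ for which the functions $Q(\theta\circ k)$, with $\theta$ continuous, separate all pairs at distance at least $1/m$. By compactness, finitely many $\theta$ do so with a positive margin. Hence $\mathcal U_m$ is open.

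The range of $k$ is a nondegenerate interval. We can therefore choose continuous functions $\psi_1,\dots,\psi_{2n+1}$ of $k$ that are orthonormal in $L^2(dz)$ and have integral zero. The Menger–Nöbeling theorem states that injective maps are dense in $C([0,1]^n,\mathbb R^{2n+1})$ (Hurewicz and Wallman, 1941, Chapter V). So there is an arbitrarily small continuous $\delta$ for which $(Q\psi_j+\delta_j)_j$ is injective.

For small $\delta$,

$$
q'(z'\mid z)=q(z'\mid z)+\sum_j\delta_j(z)\psi_j(z')
$$

is a positive transition density with $Q'\psi_j=Q\psi_j+\delta_j$. It belongs to every $\mathcal U_m$. Thus $\bigcap_m\mathcal U_m$ is a dense $G_\delta$. For $q$ in this set, a Markov factor that determines $k$ also determines the separating family $Q(\theta\circ k)$. ∎

### C.5 Proof of Theorem 4

If a kernel $s_x$ is as in Theorem 1(c), then (R) holds. By (6) and injectivity, $S_xf=s_xf$ for bounded $f$. If $s_x$ is deterministic, then $S_x$ is multiplicative and every bounded function is shared. In that case the proof of Theorem 3 gives process identifiability.

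**Part (i).** Fix $x$, and for $\omega\in\mathbb C^n$ put

$$
\Phi_w(\omega)=\mathbb E[e^{i\omega\cdot g(x,Z)}\mid W=w,X=x].
$$

By A1, $p(z\mid w,x)$ is at most a constant times $p(z\mid x)$. The tail assumption and Young's inequality show that $\Phi_w$ and $\hat\Phi_w$ are entire of order less than two.

Matching the law of $Y$ given $(W,X)$ gives $\Phi_w\varphi=\hat\Phi_w\hat\varphi$ on $\mathbb R^n$, where $\varphi,\hat\varphi$ are the characteristic functions of the noises at $x$. These are nonzero near the origin. By analytic continuation,

$$
\Phi_w\hat\Phi_{w'}=\Phi_{w'}\hat\Phi_w\quad\text{on }\mathbb C^n,\text{ for all }w,w'.
$$

The functions $\Phi_w$ have no common zero. Otherwise, the nonzero integrable function $e^{i\omega\cdot g(x,z)}p(z\mid x)$ would violate A2(b). The same holds for the $\hat\Phi_w$. The local quotients $\Phi_w/\hat\Phi_w$ therefore define one entire, zero-free function $m$, with $m(0)=1$ and $\Phi_w=m\hat\Phi_w$ for all $w$.

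On each complex line through the origin, $m$ is an entire quotient of functions of order less than two, so it has order less than two. By Hadamard's theorem, a zero-free entire function of such order is the exponential of an affine function. Hence $m(\omega)=e^{ic\cdot\omega}$, where $ic=\nabla m(0)$. The vector $c$ is a difference of two means, so it is real.

Thus, given $(W,X)=(w,x)$, the variables $g(x,Z)$ and $\hat g(x,\hat Z)+c$ have the same law for every $w$. The map $\hat z\mapsto g(x,\cdot)^{-1}(\hat g(x,\hat z)+c)$ is defined almost everywhere and is the required deterministic kernel.

**Part (ii).** The statement is symmetric in the two models, so assume $\hat\sigma\ge\sigma$. Put $\tau^2=\hat\sigma^2-\sigma^2$ and $\gamma=1-\alpha$.

*Step 1: The kernel.* Let $s_x(\hat z,\cdot)$ be the law of $g(x,\cdot)^{-1}(\hat g(x,\hat z)+\tau\xi)$, with $\xi\sim N(0,I)$. Deconvolving $N(0,\sigma^2I)$ from the matched law of $Y$ given $(W,X)$ shows that $s_x$ satisfies Theorem 1(c). If $\tau=0$, it is deterministic and we are done. Assume $\tau>0$.

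*Step 2: Additivity.* A continuous shared function satisfies $s_x(f^2)=(s_xf)^2$. Since $s_x(\hat z,\cdot)$ has full support, $f$ is constant. By (16), the cross-ratios of both models are constant in the latent variable. Here

$$
\log k(z)=\sigma^{-2}(y-\bar y)\cdot\big(g(x,z)-g(\bar x,z)\big),
$$

so $g(x,z)-g(0,z)$ depends only on $x$, and likewise for $\hat g$.

Use $g(0,z)$ and $\hat g(0,\hat z)$ as new latent coordinates. Then $g=a(x)+z$ and $\hat g=\hat a(x)+\hat z$, where $a,\hat a$ are continuous and vanish at zero. The transported reference measures still have full support. The operators $Q,\hat Q$ preserve bounded continuous functions by Scheffé's lemma, and relabeling does not affect this. The identities below therefore hold everywhere.

Now $s_x(\hat z,\cdot)=N(\hat z+\hat a(x)-a(x),\tau^2I)$. By (7) and Gaussian conditioning, $T_y$ integrates against

$$
N\big(\alpha\hat z+\gamma y+\alpha\hat a(x)-a(x),\ \gamma\sigma^2I\big).
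$$

This cannot depend on $x$, so $a=\alpha\hat a$.

*Step 3: Linearity.* For $\omega\in\mathbb R^n$, let $\chi_\omega(z)=e^{i\omega\cdot z}$ and $\Psi_\omega(u)=\int Q\chi_\omega\,dN(u,\gamma\sigma^2I)$. Equation (9) reads

$$
\Psi_\omega(\alpha\hat z+\gamma y)=e^{i\gamma\omega\cdot\hat a(y)-\tau^2|\omega|^2/2}\,\hat Q\chi_\omega(\hat z).\tag{19}
$$

Comparing with $y=0$ gives

$$
\Psi_\omega(u+\gamma y)=e^{i\gamma\omega\cdot\hat a(y)}\Psi_\omega(u)\qquad\text{for all }u,y.
$$

Apply this twice. Since $\Psi_\omega(0)\ne0$ for all small $\omega$, we obtain $\hat a(y+y')=\hat a(y)+\hat a(y')$. By continuity, $\hat a(y)=My$ for a matrix $M$.

It follows that $\Psi_\omega(u)=\Psi_\omega(0)e^{i\omega\cdot Mu}$. Gaussian convolution is injective on bounded continuous functions, so $Q\chi_\omega(z)=c(\omega)e^{i\omega\cdot Mz}$ for some $c(\omega)$. Equation (19) then gives $\hat Q\chi_\omega(\hat z)=\hat c(\omega)e^{i\omega\cdot\alpha M\hat z}$. Thus the conditional laws of $z_s-Mz_{s-1}$ and $\hat z_s-\alpha M\hat z_{s-1}$ do not depend on the past. This is (3). ∎

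### C.6 Proof of Theorem 5

**(a)** The uniform law on the product torus is stationary, and A1 holds.

The variables $x_0$, $x_1-x_0$ and $x_2-2x_1+x_0=\eta_2+\epsilon_2-\epsilon_1$ are independent, and the first two are uniform. The law of three observations therefore depends only on $v_\eta+2v_\epsilon$, which equals $5$ in both models.

We have $x_{t-2}=x_{t-1}-z_t+\eta_t-\epsilon_{t-1}$, and these noises are independent of $(x_{t-1},z_t)$. Hence each operator in A2 is a wrapped Gaussian convolution, up to a shift or reflection. Its Fourier multipliers are nonzero, so it is injective.

For A3, boundedness follows from compactness. Let $\varphi$ be the density of $\epsilon$, fix $y$ and $z\ne\tilde z$, and put $\ell(u)=\log\varphi(u-z)-\log\varphi(u-\tilde z)$. Suppose the cross-ratios at $z$ and $\tilde z$ agree for every $x$ and all $(\bar x,\bar y)$ near $(x,y)$. Differentiating in $\bar x$ and $\bar y$ gives $\nabla^2\ell\equiv0$. Then $\ell$ is constant on the torus, and zero by normalization. So $\varphi$ has the nonzero period $z-\tilde z$, which is impossible because all its Fourier coefficients are nonzero.

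Given $(x_t,z_t)$, the next observation is a wrapped Gaussian centered at $x_t+z_t$. Its variance is $3$ in the true model and $4$ in the learned model. Thus $\hat A\phi$ is obtained from $A\phi$ by a further convolution in $z$, and (5) gives (R) with $C=1$. The inequality is strict for $\phi=\cos(2\pi x_{t+1,1})$. Block-wise identifiability would force equal risks, so it fails.

**(b)** With $\mathsf L$ the lag operator,

$$
(1-a\mathsf L)(1-b\mathsf L)x_s=\eta_s+\epsilon_s-b\epsilon_{s-1}.
$$

The left filter is the same in both models. In both, the right side is a centered Gaussian moving average of order one, with variance $9/4$ and lag-one covariance $-1/2$. The observed processes therefore have the same law.

A1, A2(a) and A2(c) hold because the Gaussians are nondegenerate and $b\ne0$. For A2(b), it suffices that $\operatorname{Cov}(x_{t-2},z_t\mid x_{t-1})\ne0$, since the backward operator is then a rescaled Gaussian convolution. In either model this covariance equals $\operatorname{Cov}(x_{t-2},x_t\mid x_{t-1})$. The observed autocovariances at lags $0,1,2$ are $304/105$, $156/105$ and $79/105$. As $304\cdot79\ne156^2$, the conditional covariance is nonzero.

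Step 1 of the proof of Theorem 4(ii) gives (R) with $C=1$. However,

$$
\operatorname{Var}(x_{t+1}\mid x_t,z_t)=2,\qquad \operatorname{Var}(x_{t+1}\mid x_t,\hat z_t)=17/8,
$$

so block-wise identifiability fails.

Finally, in either model the transition operator $P$ of $(x_s,z_s)$ is compact, and both $P$ and $\Pi$ preserve each Wiener chaos. Modulo polynomials of lower degree, $P$ substitutes $x\mapsto ax+bz$ and $z\mapsto bz$. The nonzero eigenvalues of $(I-\Pi)P$ are therefore $a^ib^j$ with $i\ge1$ and $j\ge0$. The observation memory is thus $|a|$, so $\hat\rho=\frac12$. The injective function $f(z)=z$ satisfies $Qf=\frac12f$ in the true model. ∎
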